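\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{model}{Model MLMM}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Av}{Av}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Method of Moments Estimation of High-Dimensional Variance Components with Unknown Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate parametric eigenvalue distributions of the variance components in a multivariate mixed effects model with $n$ individuals and $p$ traits. The method-of-moments theorem of Johnstone, Wu and Xie requires Gaussian effects, $p\asymp n$, and components that share their eigenvectors. For any design that separates the components, we construct exactly unbiased estimators of all mixed spectral moments. They yield consistent and asymptotically normal parameter estimates, with data-driven standard errors, under no assumption on the eigenvectors and with $p$ possibly much larger than $n$. For a spectrum with $d$ parameters the error has order $p^{d/2-1}n^{-d/2}$. We prove that this rate is minimax, so the threshold for consistent estimation is $n\gg p^{1-2/d}$. In classification designs, whether nested, crossed or unbalanced, we also replace Gaussianity by moment conditions.
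\end{abstract}

\tableofcontents

\section{Introduction}

Multi-trait linear mixed models split the covariance of a vector of phenotypes into genetic and environmental parts. We study the eigenvalues of these parts when the number of traits $p$ is at least of the order of the number of individuals $n$.

\begin{model}
The $n\times p$ matrix of traits is
\[
Y=X\beta+\sum_{r=1}^kU_r\alpha_r .
\]
Here $X$ and $U_r\in\R^{n\times I_r}$ are known and $\beta$ is unknown. The rows of $\alpha_1,\dots,\alpha_k$ are independent and centered, and those of $\alpha_r$ have covariance $\Sigma_r$. They are Gaussian except in Sections~\ref{sec:class} and~\ref{sec:pfclass}.
\end{model}

Johnstone, Wu and Xie \cite{JWX} describe the eigenvalues of $\Sigma_r$ by a function $g_r(\cdot\,;\theta_r)$ on $[0,1]$, with $\theta_r\in\R^{d_r}$. They estimate $\theta=(\theta_1,\dots,\theta_k)$ by matching the moments of a sum-of-squares matrix to their deterministic equivalents. Their main theorem gives a consistent root and a central limit theorem at rate $p$, with a bias of the same order as the fluctuations. It assumes Gaussian effects, $p\asymp n$, a lower bound on a design-dependent Jacobian, and simultaneous diagonalizability of $\Sigma_1,\dots,\Sigma_k$.

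The last assumption enters because the moment equations contain quantities such as $\Tr(\Sigma_1\Sigma_2)$, which the individual spectra do not determine. We avoid modeling these quantities. Write $\varphi=p^{-1}\Tr$. For every word $w=r_1\cdots r_l$ with letters in $[k]$, we construct a polynomial $\hat\mu_w$ in $Y$ such that
\[
\E\hat\mu_w=\mu_w:=\varphi(\Sigma_{r_1}\cdots\Sigma_{r_l})\qquad\text{for all }\beta,\Sigma_1,\dots,\Sigma_k .
\]
We then fit $\theta_r$ to the estimates of $\varphi(\Sigma_r),\dots,\varphi(\Sigma_r^{d_r})$. This gives three results.
\begin{enumerate}
\item Consistency and asymptotic normality hold for arbitrary unknown eigenvectors, with no random matrix bias and with a covariance that we estimate consistently. The ratio $p/n$ may diverge, and components of no interest need no model (Theorem~\ref{thm:main}).
\item The rate of convergence is minimax for all aspect ratios bounded away from zero (Theorem~\ref{thm:lower}).
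\item In classification designs, four moments suffice for consistency. Asymptotic normality holds under a condition of order $4+\delta$ on quadratic forms (Theorem~\ref{thm:free}).
\end{enumerate}

\subsection{Motivation from quantitative genetics}

The spectrum of the additive genetic covariance matrix governs the response of a population to selection, and its null space consists of the trait combinations that cannot evolve \cite{Lande}. In a full-sibling design this matrix is approximately $2\Sigma_1$, while $\Sigma_2$ includes the environmental variation. Nothing forces the two to have the same principal axes.

The simulations of \cite[Table 1, Scenario 3]{JWX} show the cost of wrongly assuming that they do. After a rotation of the axes by $\pi/4$, a null space fraction of $0.5$ is estimated as about $0.67$, and a residual eigenvalue of $0.5$ as about $0.93$. The authors propose inserting MANOVA eigenvectors into the equations. This performs well in their experiments, but they point out that their theory does not cover it.

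\subsection{Related work}

Fan and Johnstone \cite{FJ} found the deterministic equivalent spectrum of MANOVA estimators. Central limit theorems for linear spectral statistics are due to Xie and Johnstone \cite{XJ24}, when either the design matrices or the components commute, and to Hazarika and Paul \cite{HP}, when both families commute. The supplement of \cite{JWX} treats noncommuting components in nested models, provided their eigenvectors are known. The shrinkage method of \cite{XJ26} has a different target, the best rotation-invariant estimator under Frobenius loss.

For independent observations and $k=1$, parametric spectra were estimated in \cite{RMSE,BCY}. Li, Nguyen and Woodruff \cite{LNW} and Kong and Valiant \cite{KV} estimated $\Tr\Sigma^l$ without bias from cycles of distinct observations, and showed that $p^{1-2/l}$ is the worst-case sample size for constant relative error. Kong and Valiant also observed that this gives consistency for step spectra above the threshold of Theorem~\ref{thm:main}. Pospisil and Pillow \cite{PP} fit parametric spectra to such moments computed from repeated measurements, which corresponds to a balanced one-way layout. These works are the closest precursors of our estimator. A general design, however, offers no independent replicates from which to form cycles.

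Our construction is a higher-order form of Rao's MINQUE \cite{Rao}. To analyze it we bound the spectral gap of a sum of projections by squaring, a device from the theory of spin chains \cite{Knabe}. The non-Gaussian limit theorem follows the invariance principle of \cite{MOO}. The lower bound moves along a path of spectra whose low moments are exactly fixed, as does Yang's lower bound for sketching \cite{Yang}.

\subsection{Outline of paper}

Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:back} collects facts about random polynomials, and Section~\ref{sec:proofs} proves the upper bounds and limit theorems. The appendices prove the lower bound and check the assumptions for the parametric models of \cite{JWX}.

\textit{Notations.} We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ for that of a matrix or tensor. A Jacobian matrix is written $J\Phi$. Constants $c,C$ may depend on $k$, the word lengths and the constants in the assumptions, but not on $n$ or $p$. Throughout,
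\[
\gamma=p/n,\qquad \eps_l=p^{-1}\gamma^{l/2}=p^{l/2-1}n^{-l/2}.
\]

\section{Model and main results}\label{sec:main}

Fix an orthogonal projection $\Pi$ with $\Pi X=0$, by default the projection onto $\operatorname{col}(X)^\perp$. Let $y_1,\dots,y_n\in\R^p$ be the rows of $\Pi Y$ and put $K_r=\Pi U_rU_r^T\Pi$. Then
\begin{equation}\label{eq:cov}
\E y_iy_{i'}^T=\sum_{t=1}^kK_t(i,i')\,\Sigma_t .
\end{equation}

\begin{assum}\label{ass:design}
As $n\to\infty$, we have $p\ge cn$ and $\|U_r\|,\|\Sigma_r\|\le L$. The $k\times k$ matrix $\mathcal G=(n^{-1}\Tr K_rK_s)_{r,s}$ satisfies $\mathcal G\succeq c\Id$.
\end{assum}

\begin{assum}\label{ass:param}
For each $r$, either $d_r=0$ and no model is imposed on $\Sigma_r$, or there are functions $g_r(\cdot\,;\vartheta)\ge0$, indexed by a compact set $\Theta_r\subset\R^{d_r}$, with the following properties.
\begin{enumerate}
\item The map $\Phi_r(\vartheta)=\big(\int_0^1g_r(x;\vartheta)^l\,dx\big)_{l\le d_r}$ is continuous and one-to-one. It is $C^1$ near an interior point $\theta_r$, and $J\Phi_r(\theta_r)$ is invertible.
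\item The vector $\mu^{(r)}=(\varphi(\Sigma_r^l))_{l\le d_r}$ converges to $\Phi_r(\theta_r)$.
\end{enumerate}
\end{assum}

Put $D=\sum_rd_r$. For large $n$, let $\theta_{n,r}=\Phi_r^{-1}(\mu^{(r)})$ and $\theta_n=(\theta_{n,r})_r$. Then $\theta_n\to\theta$, and the difference is the deterministic discretization error. It vanishes if each spectrum has exactly the moments of its model. It is $O(1/p)$ if the eigenvalues are $g_r(j/p;\theta_r)$ with $g_r$ bounded and monotone.

\subsection{Main results}

Define $M_r=n^{-1}\sum_s(\mathcal G^{-1})_{rs}K_s$, so that
\begin{equation}\label{eq:M}
\Tr(M_rK_s)=\delta_{rs},\qquad\|M_r\|\le C/n,\qquad\|M_r\|_F\le Cn^{-1/2}.
\end{equation}
For a word $w=r_1\cdots r_l$, regard $K_w=K_{r_1}\otimes\dots\otimes K_{r_l}$ and $M_w=M_{r_1}\otimes\dots\otimes M_{r_l}$ as tensors in $(\R^n)^{\otimes 2l}$, with the $\nu$th matrix in slots $2\nu-1$ and $2\nu$. We call these $l$ pairs of slots \emph{inner} pairs, and all other pairs \emph{cross} pairs. Let $\mathcal N$ be the space of tensors $T$ such that
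\begin{equation}\label{eq:N}
\sum_{i_a,i_b=1}^nT(i_1,\dots,i_{2l})K_t(i_a,i_b)=0
\end{equation}
for every cross pair $\{a,b\}$, every $t\in[k]$, and all values of the remaining indices.

\begin{lem}\label{lem:T}
Fix $l$. Under Assumption~\ref{ass:design}, for large $n$ and every word $w$ of length $l$, there is $T\in\mathcal N$ with $\langle T,K_{w'}\rangle=\delta_{ww'}$ for all words $w'$ of length $l$. The solution $T_w$ of least norm satisfies
\[
\|T_w-M_w\|_F\le Cn^{-(l+1)/2}.
\]
\end{lem}

Our moment estimator is
\begin{equation}\label{eq:muhat}
\hat\mu_w=\frac1p\sum_{i_1,\dots,i_{2l}}T_w(i_1,\dots,i_{2l})\Tr\big(y_{i_1}y_{i_2}^T\cdots y_{i_{2l-1}}y_{i_{2l}}^T\big).
\end{equation}

\textit{Examples.} For $l=1$ we get $\hat\mu_r=\varphi(Y^TM_rY)$. For $k=1$, $K_1=\Id_n$ and $l=2$ we recover the estimator of Bai and Saranadasa \cite{BS96}: with $S=Y^TY$,
\[
\hat\mu_{11}=\frac{n\Tr S^2-(\Tr S)^2}{p\,n(n-1)(n+2)}.
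\]

Let $\hat\mu^{(r)}$ be the resulting estimate of $\mu^{(r)}$. Stack these vectors into $\hat\mu,\mu\in\R^D$, with coordinates $(r,l)$, $l\le d_r$. To describe the covariance of $\hat\mu$, define $k\times k$ matrices
\[
F^{rs}[t,u]=n\Tr(M_rK_uM_sK_t),\qquad H^{rs}_{ab}[u,t]=\varphi(\Sigma_r^a\Sigma_t\Sigma_s^b\Sigma_u),
\]
and set
\begin{equation}\label{eq:P}
P_n[(r,l),(s,m)]=2lm\sum_{j=1}^{l\wedge m}\frac{\gamma^j}{j}
\sum_{\substack{a_1+\dots+a_j=l-j\\ b_1+\dots+b_j=m-j}}\Tr\prod_{\nu=1}^jF^{rs}H^{rs}_{a_\nu b_\nu},
\end{equation}
where $a_\nu,b_\nu$ are nonnegative integers. Each entry of $H^{rs}_{ab}$ is a mixed moment $\mu_w$. Replacing it by $\hat\mu_w$ defines $\hat P_n$. Finally, let $\Delta$ be diagonal with entry $\gamma^{l/2}$ at $(r,l)$, and put
\[
\xi_n=p\Delta^{-1}(\hat\mu-\mu),\qquad\bar P_n=\Delta^{-1}P_n\Delta^{-1}.
\]

\begin{theorem}\label{thm:mom}
Under Model MLMM and Assumption~\ref{ass:design}, for each word $w$ of length $l$ and each $q<\infty$,
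\begin{equation}\label{eq:mombound}
\E\hat\mu_w=\mu_w,\qquad\|\hat\mu_w-\mu_w\|_{L^q}\le C_q\eps_l .
\end{equation}
If Assumption~\ref{ass:param} also holds, then $c\Id\preceq\bar P_n\preceq C\Id$ for large $n$, and
\[
\Cov(\xi_n)=\bar P_n+o(1),\qquad
\Delta^{-1}\hat P_n\Delta^{-1}=\bar P_n+O_P(n^{-1}),\qquad
\bar P_n^{-1/2}\xi_n\convd N(0,\Id_D).
\]
\end{theorem}

Let $\hat\theta_r$ be a measurable minimizer of $|\hat\mu^{(r)}-\Phi_r(\vartheta)|$ over $\Theta_r$. Write $\hat\theta=(\hat\theta_r)_r$ and $\Phi=(\Phi_r)_r$.

\begin{theorem}[Main result]\label{thm:main}
Under Model MLMM and Assumptions~\ref{ass:design} and~\ref{ass:param}, the following hold whatever the eigenvectors of $\Sigma_1,\dots,\Sigma_k$.
\begin{enumerate}
\item For every $q<\infty$, $\|\hat\theta_r-\theta_{n,r}\|_{L^q}\le C_q\eps_{d_r}$. Thus $\hat\theta_r\to\theta_r$ in probability if $n/p^{1-2/d_r}\to\infty$. The convergence is almost sure if $\eps_{d_r}=O(n^{-\delta})$ for some $\delta>0$.
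\item If $p=O(n)$, then with $\hat D_n=J\Phi(\hat\theta)^{-1}$,
\[
(\hat D_n\hat P_n\hat D_n^T)^{-1/2}\,p(\hat\theta-\theta_n)\convd N(0,\Id_D).
\]
\item Let $d=d_r$, and let $e_d$ be the last coordinate vector of $\R^d$. If $p/n\to\infty$ and $\eps_d\to0$, then
\[
\hat P_n[(r,d),(r,d)]^{-1/2}\,p(\hat\theta_r-\theta_{n,r})\convd J\Phi_r(\theta_r)^{-1}e_d\cdot N(0,1).
\]
\item With no upper bound on $p$,
\[
p^2(\hat\mu-\Phi(\theta_n))^T\hat P_n^{-1}(\hat\mu-\Phi(\theta_n))\convd\chi^2_D .
\]
\end{enumerate}
\end{theorem}

\begin{rem}
The condition on $\mathcal G$ says that the design separates the components. Suppose that all components follow the step model below. If $\sum_rx_rK_r=0$, adding $tx_r\Id$ to each $\Sigma_r$ changes $\theta$ but not the law of $\Pi Y$. More generally, the derivative of the moment map of \cite{JWX} along this shift is $O((x^T\mathcal Gx)^{1/2})$, since each of its terms has $\sum_rx_rK_r$ inside a normalized trace. For step models, their Jacobian condition therefore implies our condition on $\mathcal G$.

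For other families their theorem does not explicitly exclude linearly dependent $K_r$, and ours does. Our theorem also concerns a different estimator, as it must, since theirs can be inconsistent for noncommuting components.
\end{rem}

\begin{rem}
In a balanced design, $K_1,\dots,K_k$ have the same span as $k$ mutually orthogonal projections $\Pi_i$ with sum $\Pi$. By uniqueness, $T_w$ is invariant under the orthogonal maps that commute with every $\Pi_i$. Hence $\hat\mu_w$ is a function of the matrices $Y^T\Pi_iY$, which are complete and sufficient as the $\Sigma_r$ range over positive definite matrices. It therefore has minimum variance among unbiased estimators based on $\Pi Y$.
\end{rem}

The parametric families of \cite{JWX} are the following.
\begin{description}
\item[Model 1.] $g$ takes the values $\tau_1>\dots>\tau_s>0$ on consecutive intervals of positive lengths $\rho_1,\dots,\rho_s$, with $\sum_i\rho_i=1$. Here $d=2s-1$.
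\item[Model 1N.] The same, with $\tau_s=0$. Here $d=2s-2$.
\item[Model 2.] $g(x)=\tau(1-\rho x)_+^s$, with $\tau,\rho>0$ and a known integer $s\ge1$. Here $d=2$.
\item[Model 3.] $g(x)=\tau e^{-\rho x}$, with $\tau,\rho>0$. Here $d=2$.
\end{description}

\begin{lem}\label{lem:models}
In each of these models, the moment map is one-to-one and $C^1$, and its Jacobian is invertible at every parameter value.
\end{lem}

Thus no Jacobian condition remains to be checked for these models. In Models 2 and 3 the error is $\eps_2=1/n$, however large $p$ is.

\subsection{Optimality of the rate}

Fix $r$ with $d=d_r\ge1$. Let $\mathbb P_{\vartheta,V}$ be the law of $Y$ when $\Sigma_r=V\diag(g_r(j/p;\vartheta))V^T$ with $V$ orthogonal. The other components and $\beta$ are held fixed and may be known.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:design} and~\ref{ass:param}(1) hold, and that on a neighborhood $\mathcal V$ of $\theta_r$:
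\begin{enumerate}
\item[(i)] $g_r(\cdot\,;\vartheta)$ is nonincreasing and at most $L$, the map $\vartheta\mapsto g_r(\cdot\,;\vartheta)$ is Lipschitz into $L^1[0,1]$, and the family contains $(1+t)g_r(\cdot\,;\theta_r)$ for all small $t>0$;
\item[(ii)] either $g_r\ge c$, or there is $s\ne r$ with $U_s=\Id_n$ and $\Sigma_s\succeq c\Id$.
\end{enumerate}
Then there is $c'>0$ such that, for large $n$, every estimator $\tilde\theta$ satisfies
\[
\sup_{\vartheta\in\mathcal V,\,V}\ \mathbb P_{\vartheta,V}\big(|\tilde\theta-\vartheta|\ge c'\min(1,\eps_d)\big)\ge\tfrac14 .
\]
\end{theorem}

All four models satisfy (i). The second alternative in (ii) allows $\Sigma_r$ to have a null space when the residual covariance is nonsingular. The bound in Theorem~\ref{thm:main}(1) is uniform in $V$ and in $\vartheta$ near $\theta_r$, and the discretization error $O(1/p)$ is $O(\eps_d)$. Hence $\min(1,\eps_d)$ is the minimax rate on small neighborhoods. Uniformly consistent estimation there is possible if and only if $n/p^{1-2/d}\to\infty$.

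\subsection{Specialization to classification designs}\label{sec:class}

Call the design \emph{sparse} if $U=[\Pi U_1,\dots,\Pi U_k]$ has a bounded number of nonzero entries in each row and column. If the $U_r$ are membership matrices, then $\|U_r\|\le L$ bounds the group sizes. So every nested or crossed classification with $X=0$ is sparse, balanced or not.

Fixed effects of bounded rank can be included. Divide the individuals into blocks of size $b$, and let $\Pi$ remove $X$ within each block. Then $\Id-\Pi$ has rank $O(n/b)$, so $\mathcal G$ changes by $O(1/b)$. For a large constant $b$, the design is sparse and Assumption~\ref{ass:design} is preserved.

Write $i\sim i'$ if some column of $U$ is nonzero in both rows $i$ and $i'$. Let $\mathcal N_0$ consist of the tensors that vanish whenever $i_a\sim i_b$ for some cross pair $\{a,b\}$. Then $\mathcal N_0\subset\mathcal N$. We will show that for sparse designs Lemma~\ref{lem:T} holds with $\mathcal N_0$ in place of $\mathcal N$, and so do Theorems~\ref{thm:mom} and~\ref{thm:main}. In this subsection the estimators are built from $\mathcal N_0$.

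Call a sequence of centered random vectors \emph{asymptotically Gaussian} if its covariances are bounded and, along each subsequence on which they converge, the vectors converge in law to the centered Gaussian with the limiting covariance.

\begin{theorem}\label{thm:free}
Let the design be sparse and let Assumptions~\ref{ass:design} and~\ref{ass:param} hold, with effects that need not be Gaussian. Then $\E\hat\mu_w=\mu_w$ for all $w$. In (a) and (b), $\alpha$ ranges over all rows of $\alpha_1,\dots,\alpha_k$.
\begin{enumerate}
\item[(a)] If $\E(v^T\alpha)^4\le C|v|^4$ for all $v$, then $\|\hat\theta_r-\theta_{n,r}\|_{L^2}\le C(n^{-1/2}+\eps_{d_r})$.
\item[(b)] Suppose that for some $q>2$ and all matrices $A$,
\begin{equation}\label{eq:Q}
\|\alpha^TA\alpha-\E\alpha^TA\alpha\|_{L^q}\le C\|A\|_F .
\end{equation}
Then $\xi_n$ is asymptotically Gaussian and $\|\hat\theta_r-\theta_{n,r}\|_{L^q}\le C\eps_{d_r}$. If $\eps_{d_r}\to0$, then
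\begin{equation}\label{eq:lin}
\hat\theta_r-\theta_{n,r}=J\Phi_r(\theta_r)^{-1}(\hat\mu^{(r)}-\mu^{(r)})+o_P(\eps_{d_r}).
\end{equation}
\item[(c)] Suppose that $\alpha_t=Z_t\Sigma_t^{1/2}$, where $Z_t$ has i.i.d.\ entries from a fixed standardized law with a finite moment of order greater than four and with fourth cumulant $\kappa_t>-2$. Define, with $\circ$ the entrywise product,
\[
R_t[(r,l),(s,m)]=lm\Tr\big(U_t^TM_rU_t\circ U_t^TM_sU_t\big)
\Tr\big(\Sigma_t^{1/2}\Sigma_r^{l-1}\Sigma_t^{1/2}\circ\Sigma_t^{1/2}\Sigma_s^{m-1}\Sigma_t^{1/2}\big).
\]
Then parts 2--4 of Theorem~\ref{thm:main} hold with $\hat P_n+\sum_t\kappa_tR_t$ in place of $\hat P_n$. For $d_r\ge2$, part 3 also holds without this correction.
\end{enumerate}
\end{theorem}

Parts (a) and (b) do not require independent coordinates. We do not estimate the correction in (c), and we do not treat non-Gaussian effects in dense designs.

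\section{Background}\label{sec:back}

\subsection{Wick products}

Let $y$ be a centered Gaussian vector whose covariance satisfies $\|\Omega\|\le C$. We use three standard facts \cite[Chapters 3 and 5]{Janson}.
\begin{itemize}
\item A product of coordinates of $y$ is a sum over partial pairings of its factors. Each term is the product of the covariances of the pairs, times the Wick product $\wick{\cdots}$ of the unpaired factors.
\item The covariance of two Wick products is the sum, over bijections between their factors, of the products of covariances. In particular, different orders are orthogonal.
\item On polynomials of bounded degree, all $L^q$ norms with $q<\infty$ are equivalent.
\end{itemize}
For a tensor $h$ of order $N\ge1$ with symmetrization $\tilde h$, put $\mathcal I(h)=\langle h,\wick{y^{\otimes N}}\rangle$. This variable is centered, and
\begin{equation}\label{eq:iso}
\E\,\mathcal I(h)^2=N!\,\langle\tilde h,\Omega^{\otimes N}\tilde h\rangle,\qquad\|\mathcal I(h)\|_{L^q}\le C_{q,N}\|h\|_F .
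\end{equation}

\subsection{A central limit theorem for rings}

Call $h$ a \emph{ring} if its slots can be arranged in a circle so that $h$ is a tensor product of matrices, called \emph{links}, one between each two consecutive slots, and possibly of vectors attached to single slots. The index of a slot is the tuple of indices of the links and vectors that meet it. We allow $h$ to be extended by zero to further coordinates of $y$.

\begin{lem}\label{lem:ring}
Consider finitely many sequences of rings of fixed orders. Suppose that all links and vectors have Euclidean norm $O(1)$, and that all links have operator norm $o(1)$. Then the vector of the variables $\mathcal I(h)$ is asymptotically Gaussian.
\end{lem}

\begin{proof}
A \emph{flattening} of a tensor is the matrix obtained by dividing its slots into two nonempty sets. For a ring, its operator norm is the product of the operator norms of the links that are cut and the Euclidean norms of all other factors. Some link is cut, so this is $o(1)$.

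Write $y=\Omega^{1/2}z$ with $z$ standard Gaussian. The symmetric kernel of $\mathcal I(h)$ with respect to $z$ is $f=(\Omega^{1/2})^{\otimes N}\tilde h$. It has bounded norm, and every flattening $\mathsf F$ of $f$ satisfies $\|\mathsf F\|=o(1)$. The nontrivial self-contractions of $f$ are the matrices $\mathsf F\mathsf F^T$, and $\|\mathsf F\mathsf F^T\|_F\le\|\mathsf F\|\|f\|_F\to0$.

By the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}, multiple Wiener integrals of fixed orders converge jointly to a Gaussian vector if their covariances converge and these contractions tend to zero.
\end{proof}

\subsection{Multilinear polynomials}

The next lemma is a version of the invariance principle of \cite{MOO}.

\begin{lem}\label{lem:inv}
Let $x_a$ be independent centered vectors with $\|v^Tx_a\|_{L^q}\le K|v|$ for some $q>2$ and all $v$. Let $Q(x)=\sum_S\langle c_S,\bigotimes_{a\in S}x_a\rangle$, where $S$ ranges over sets of bounded size. Then $\|Q(x)\|_{L^q}^2\le C\sum_S\|c_S\|_F^2$.

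Suppose also that $\sum_S\|c_S\|_F^2=O(1)$ and $\max_a\iota_a\to0$, where $\iota_a=\sum_{S\ni a}\|c_S\|_F^2$. Let $G_a$ be independent centered Gaussian vectors with the covariances of the $x_a$. Then $\E e^{itQ(x)}-\E e^{itQ(G)}\to0$ for every $t$.
\end{lem}

\begin{proof}
Write $Q=Q_0+Q_1^Tx_a$, with $Q_0$ and $Q_1$ free of $x_a$. Rio's inequality \cite[Proposition 2.1]{Rio} states that $\|V+V'\|_{L^q}^2\le\|V\|_{L^q}^2+(q-1)\|V'\|_{L^q}^2$ when $\E[V'\mid V]=0$. Together with Minkowski's inequality, it gives
\[
\|Q\|_{L^q}^2\le\|Q_0\|_{L^q}^2+(q-1)K^2\sum_i\|Q_{1,i}\|_{L^q}^2 .
\]
Induction on the number of vectors proves the first claim. It remains true if some $x_a$ are replaced by $G_a$.

For the second claim we may take $q\le3$. Replace the $x_a$ by the $G_a$ one at a time, and expand $e^{itQ}$ to second order around $Q_0$. The terms of order at most two have equal expectations. The remainders contribute $O(\iota_a^{q/2})$ by the first claim. Finally $\sum_a\iota_a^{q/2}\to0$, because $\sum_a\iota_a=O(1)$.
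\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:T}}

Let $E_1,\dots,E_k$ be a Frobenius-orthonormal basis of $\mathcal K=\operatorname{span}(K_1,\dots,K_k)$. Assumption~\ref{ass:design} gives $\|\sum_rx_rK_r\|\le C|x|$ and $\|\sum_rx_rK_r\|_F^2\ge cn|x|^2$. Hence $\|E_a\|\le Cn^{-1/2}$.

For a pair $e$ of slots, let $Q_e$ be the orthogonal projection of $(\R^n)^{\otimes2l}$ that projects these two slots onto $\mathcal K$. Thus $Q_e=\sum_aV_{e,a}V_{e,a}^T$, where the isometry $V_{e,a}$ inserts $E_a$ in the slots $e$. If $e$ and $e'$ are disjoint, the projections commute and $Q_eQ_{e'}\succeq0$. If they share exactly one slot, then up to a relabeling of slots $V_{e,a}^TV_{e',b}$ acts as $E_bE_a$ on one slot and as the identity on the others. In that case
\begin{equation}\label{eq:angle}
\|Q_eQ_{e'}\|\le C/n .
\end{equation}

Let $\mathsf H=\sum_eQ_e$, where from now on sums run over cross pairs. Its kernel is $\mathcal N$. For large $n$ and every tensor $x$,
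\[
\langle x,\mathsf H^2x\rangle\ge\sum_e\|Q_ex\|_F^2-\frac Cn\sum_{e\ne e'}\|Q_ex\|_F\|Q_{e'}x\|_F\ge\frac12\langle x,\mathsf Hx\rangle .
\]
So every nonzero eigenvalue of $\mathsf H$ is at least $1/2$. If $\mathsf P$ is the orthogonal projection onto $\mathcal N$, it follows that $\|x-\mathsf Px\|_F^2\le2\sum_e\|Q_ex\|_F^2$.

Each cross pair $e$ shares exactly one slot with some inner pair $e'$, and $Q_{e'}M_w=M_w$. By \eqref{eq:M} and \eqref{eq:angle}, $\|Q_eM_w\|_F\le Cn^{-1-l/2}$. In particular,
\begin{equation}\label{eq:close}
\|M_w-\mathsf PM_w\|_F\le Cn^{-(l+1)/2}.
\end{equation}
In a sparse design, \eqref{eq:close} also holds for the projection onto $\mathcal N_0$. Indeed, each $M_r$ is supported on the pairs $i\sim i'$, and each $i$ belongs to boundedly many such pairs. The projection therefore deletes $O(n^{l-1})$ nonzero entries of $M_w$, each of size $O(n^{-l})$.

In either case, put $\mathsf A_{ww'}=\langle\mathsf PM_w,K_{w'}\rangle$. Since $\|K_{w'}\|_F\le Cn^{l/2}$, we have $\mathsf A=\Id+O(n^{-1/2})$. The tensor
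\begin{equation}\label{eq:Tw}
T_w=\sum_{w'}(\mathsf A^{-1})_{ww'}\,\mathsf PM_{w'}
\end{equation}
satisfies the constraints and the stated bound. It lies in the span of the tensors $\mathsf PK_{w'}$, so it is the solution of least norm. \qed

\subsection{Proof of Theorem~\ref{thm:mom}}

We use only \eqref{eq:N} and the constraints and bound in Lemma~\ref{lem:T}, so the proof covers both $\mathcal N$ and $\mathcal N_0$. The covariance of $\Pi Y$ is $\Omega=\sum_tK_t\otimes\Sigma_t$, which has bounded norm.

\subsubsection{Expansion and unbiasedness}

For $T\in(\R^n)^{\otimes2j}$ and $p\times p$ matrices $A=(A_1,\dots,A_j)$, put
\[
Z(T;A)=\sum_{i_1,\dots,i_{2j}}T(i_1,\dots,i_{2j})\ \wick{\Tr\prod_{\nu=1}^jy_{i_{2\nu-1}}y_{i_{2\nu}}^TA_\nu}\,.
\]
By \eqref{eq:iso},
\begin{equation}\label{eq:Zbound}
\|Z(T;A)\|_{L^q}\le C_q\|T\|_F\prod_\nu\|A_\nu\|_F .
\end{equation}

Expand \eqref{eq:muhat} over partial pairings. Suppose that a pairing contains a cross pair $\{a,b\}$. By \eqref{eq:cov}, the indices $i_a,i_b$ then occur only in $T_w$ and in a factor $K_t(i_a,i_b)$, so the term vanishes by \eqref{eq:N}. Pairing the $\nu$th inner pair contracts $T_w$ with some $K_t$ and replaces $y_{i_{2\nu-1}}y_{i_{2\nu}}^T$ by $\Sigma_t$. Pairing all inner pairs gives $\sum_{w'}\langle T_w,K_{w'}\rangle\,p\mu_{w'}=p\mu_w$. Therefore
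\begin{equation}\label{eq:expand}
p(\hat\mu_w-\mu_w)=\sum_{\emptyset\ne S\subset[l]}\ \sum_{t\in[k]^{S^c}}Z(T_{S,t};A_{S,t}).
\end{equation}
Here $T_{S,t}$ is $T_w$ contracted with $K_{t_\nu}$ in each inner pair $\nu\notin S$. The list $A_{S,t}$ consists of the products of the $\Sigma_{t_\nu}$ between cyclically consecutive elements of $S$.

Let $j=|S|$, and let $w_S$ be the subword of $w$ indexed by $S$. Each contraction multiplies norms by at most $C\sqrt n$. So Lemma~\ref{lem:T} and \eqref{eq:M} give
\begin{equation}\label{eq:TS}
\big\|T_{S,t}-\mathbf 1\{t=w_{S^c}\}M_{w_S}\big\|_F\le Cn^{-(j+1)/2}.
\end{equation}
By \eqref{eq:Zbound}, each term of \eqref{eq:expand} is centered and has $L^q$ norm $O(\gamma^{j/2})$. Since $\gamma\ge c$, this proves \eqref{eq:mombound}.

Now take $w=r\cdots r$. A subset $S$ with a marked element is determined by that element and the $j$ gaps that follow it. Hence, by \eqref{eq:Zbound}--\eqref{eq:TS} and cyclicity, the coordinate $(r,l)$ of $\xi_n$ is within $O(n^{-1/2})$ in $L^2$ of
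\begin{equation}\label{eq:zeta}
\zeta_{r,l}=\gamma^{-l/2}\sum_{j=1}^l\frac lj\sum_{a_1+\dots+a_j=l-j}Z\big(M_r^{\otimes j};\Sigma_r^{a_1},\dots,\Sigma_r^{a_j}\big).
\end{equation}
After division by $\gamma^{j/2}$, each $Z$ in \eqref{eq:zeta} has as its kernel a ring with alternating links $\sqrt n\,M_r$ and $p^{-1/2}\Sigma_r^{a_\nu}$. These links have bounded Frobenius norm and operator norm $O(n^{-1/2})$. By Lemma~\ref{lem:ring}, $\xi_n$ is asymptotically Gaussian.

\subsubsection{The covariance and its estimate}

Terms with different $j$ are orthogonal. The covariance of $Z(M_r^{\otimes j};(\Sigma_r^{a_\nu}))$ and $Z(M_s^{\otimes j};(\Sigma_s^{b_\nu}))$ is a sum over bijections between the slots of the two rings and over the labels $t$ in \eqref{eq:cov}. Each term is a product of $v$ traces of $n\times n$ matrices and $v'$ traces of $p\times p$ matrices, and is $O(n^{v-2j}p^{v'})$.

Every trace contains a link of each ring, so $v,v'\le j$. Unless $v=v'=j$, the term is $O(\gamma^j/n)$. Equality means that the bijection carries each link to a link of the same type. There are $2j$ such bijections, namely $j$ rotations and $j$ reflections. The identity contributes
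\[
\sum_{t,u\in[k]^j}\prod_{\nu=1}^j\Tr(M_rK_{u_\nu}M_sK_{t_\nu})\Tr(\Sigma_r^{a_\nu}\Sigma_{t_{\nu+1}}\Sigma_s^{b_\nu}\Sigma_{u_\nu})
=\gamma^j\Tr\prod_{\nu=1}^jF^{rs}H^{rs}_{a_\nu b_\nu},
\]
where $t_{j+1}=t_1$. All links are symmetric matrices, so the other rotations and reflections only permute the $b_\nu$. Summing with the weights in \eqref{eq:zeta} gives $\Cov(\zeta)=\bar P_n+O(1/n)$. Hence $\Cov(\xi_n)=\bar P_n+o(1)$.

In \eqref{eq:P} we have $\gamma^{j-(l+m)/2}=\prod_\nu\gamma^{-(a_\nu+b_\nu)/2}$. So $\bar P_n$ is a fixed polynomial in the entries of the bounded matrices $F^{rs}$ and $\gamma^{-(a+b)/2}H^{rs}_{ab}$. By \eqref{eq:mombound}, the latter are estimated with error
\[
O_P\big(\gamma^{-(a+b)/2}\eps_{a+b+2}\big)=O_P(1/n).
\]
This proves the upper bound on $\bar P_n$ and the claim about $\hat P_n$.

\subsubsection{Nondegeneracy}

Suppose that $d_r\ge1$. The first coordinate of $\Phi_r$ is nonnegative and has nonzero gradient at the interior point $\theta_r$, so it is positive there. Thus $\varphi(\Sigma_r^2)\ge\varphi(\Sigma_r)^2\ge c$ for large $n$.

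Fix $x\in\R^D$ and $l$, and write $x_{\cdot l}=(x_{s,l})_s$. The term of highest order in $\zeta_{s,l}$ is $\eta_{s,l}=\gamma^{-l/2}Z(M_s^{\otimes l};\Id,\dots,\Id)$. Choose $r$ to maximize $|x_{r,l}|$. By \eqref{eq:iso}, replacing $\Omega$ by $K_r\otimes\Sigma_r\preceq\Omega$, with the kernel held fixed, cannot increase a variance. The preceding covariance computation, applied with $\Sigma_t=0$ for $t\ne r$, gives
\[
\Big\|\sum_sx_{s,l}\eta_{s,l}\Big\|_{L^2}^2\ge2l\,\varphi(\Sigma_r^2)^l\Big\|\sum_sx_{s,l}\big(\sqrt n\,K_r^{1/2}M_sK_r^{1/2}\big)^{\otimes l}\Big\|_F^2-\frac Cn|x_{\cdot l}|^2 .
\]
By \eqref{eq:M}, the inner product of the last tensor with the unit tensor $(n^{-1/2}\Id_n)^{\otimes l}$ equals $x_{r,l}$. So the right side is at least $c|x_{\cdot l}|^2$ for large $n$.

Projecting $x^T\zeta$ onto the Wick products of order $2l$ now yields
\[
c|x_{\cdot l}|\le\|x^T\zeta\|_{L^2}+C\sum_{m>l}|x_{\cdot m}| .
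\]
Downward induction on $l$ gives $|x|\le C\|x^T\zeta\|_{L^2}$, and hence $\bar P_n\succeq c\Id$. The standardized central limit theorem follows by passing to subsequences on which $\bar P_n$ converges. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\subsubsection{Existence and consistency}

For all $\vartheta'$ close enough to $\theta_r$ and all $\vartheta\in\Theta_r$,
\[
|\vartheta-\vartheta'|\le C|\Phi_r(\vartheta)-\Phi_r(\vartheta')| .
\]
For $\vartheta$ in a small ball around $\theta_r$, this follows from the inverse function theorem. Outside the ball, the right side is bounded below by compactness and injectivity. The definition of $\hat\theta_r$ gives $|\Phi_r(\hat\theta_r)-\mu^{(r)}|\le2|\hat\mu^{(r)}-\mu^{(r)}|$. Therefore
\begin{equation}\label{eq:lip}
|\hat\theta_r-\theta_{n,r}|\le C|\hat\mu^{(r)}-\mu^{(r)}| .
\end{equation}
Since $\eps_l\le C\eps_{d_r}$ for $l\le d_r$, the $L^q$ bound follows from \eqref{eq:mombound}. Almost sure convergence follows from the Borel--Cantelli lemma with $q>1/\delta$.

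\subsubsection{Central limit theorem}

Suppose that $\eps_{d_r}\to0$. With probability tending to one, $\hat\mu^{(r)}$ lies in the image of the small ball, and then $\hat\theta_r=\Phi_r^{-1}(\hat\mu^{(r)})$. Continuous differentiability of $\Phi_r^{-1}$ gives \eqref{eq:lin}.

If $p=O(n)$, then $\Delta$ and $\Delta^{-1}$ are bounded. Part 2 follows from \eqref{eq:lin}, Theorem~\ref{thm:mom} and Slutsky's lemma, applied along subsequences on which $P_n$ converges. If $\gamma\to\infty$, then $\eps_l=o(\eps_d)$ for $l<d$. Only the last moment then contributes to \eqref{eq:lin}, which gives part 3. The statistic in part 4 equals $\xi_n^T(\Delta^{-1}\hat P_n\Delta^{-1})^{-1}\xi_n$, so Theorem~\ref{thm:mom} applies directly. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{sec:pfclass}

In \eqref{eq:muhat}, write each $y_iy_{i'}^T$ as its mean \eqref{eq:cov} plus a centered matrix. This gives \eqref{eq:expand} again, with $Z$ replaced by
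\[
Z^\circ(T;A)=\sum_{i_1,\dots,i_{2j}}T(i_1,\dots,i_{2j})\Tr\prod_{\nu=1}^j\big(y_{i_{2\nu-1}}y_{i_{2\nu}}^T-\E y_{i_{2\nu-1}}y_{i_{2\nu}}^T\big)A_\nu .
\]
Each $T_{S,t}$ inherits the support condition that defines $\mathcal N_0$. So the $j$ factors in any nonzero summand depend on disjoint sets of effects and are independent. Thus $\E Z^\circ=0$, which proves unbiasedness.

\paragraph*{Part (a).}
By \eqref{eq:Tw}, $T_{S,t}$ has entries $O(n^{-j})$ and is supported on tuples with $i_{2\nu-1}\sim i_{2\nu}$ for all $\nu$. Two summands of $Z^\circ$ are uncorrelated unless every factor of each shares an effect with a factor of the other. In that case the $2j$ factors form at most $j$ connected clusters. By sparsity there are $O(n^j)$ such pairs of summands.

Centering independent factors is a contraction in $L^2$. It therefore suffices to bound $\E\prod_\nu(y_{i_{2\nu}}^TA_\nu y_{i_{2\nu+1}})^2$, where $i_{2j+1}=i_1$. For rows $y,y'$ of $\Pi Y$ and fixed $v,v'$, the Cauchy--Schwarz inequality gives
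\[
\E(v^Ty)^2(v'^Ty')^2\le C|v|^2|v'|^2,\qquad\E|y|^2(v'^Ty')^2\le Cp|v'|^2,\qquad\E|y|^2|y'|^2\le Cp^2 .
\]
For $j\ge2$, integrate the factors in order. Use the first bound once, the second $j-2$ times and the third once, to obtain $Cp^j$. For $j=1$ the bound is $Cp^2$.

Hence $\E(Z^\circ)^2\le Cp^{\max(j,2)}n^{-j}$, and so $\|\hat\mu_w-\mu_w\|_{L^2}\le C(n^{-1/2}+\eps_l)$. Now apply \eqref{eq:lip}.

\paragraph*{Part (b).}
Index the columns $u_a$ of $U$ and the corresponding effects $\alpha_{(a)}\in\R^p$ by $a$. Put
\[
\Xi_{ab}=\alpha_{(a)}\alpha_{(b)}^T-\E\alpha_{(a)}\alpha_{(b)}^T,\qquad x_a=(\alpha_{(a)},\Xi_{aa}).
\]
By \eqref{eq:Q}, used also with $A=vv^T$, the $x_a$ satisfy the hypothesis of Lemma~\ref{lem:inv}. With $T'=(U^T)^{\otimes2j}T_{S,t}$,
\begin{equation}\label{eq:Zo}
Z^\circ(T_{S,t};A)=\sum T'(a_1,b_1,\dots,a_j,b_j)\Tr\prod_{\nu=1}^j\Xi_{a_\nu b_\nu}A_\nu .
\end{equation}
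The tensor $T'$ vanishes if an index occurs in two different factors. So \eqref{eq:Zo} is multilinear in the $x_a$.

Each tuple contributes a coefficient of norm $|T'(a_1,\dots,b_j)|\prod_\nu\|A_\nu\|_F$, and each set of indices comes from boundedly many tuples. By \eqref{eq:M} and \eqref{eq:TS}, $\|T'\|_F=O(n^{-j/2})$, and every slice of $T'$ with one index fixed has norm $O(n^{-(j+1)/2})$. The first claim of Lemma~\ref{lem:inv} thus gives \eqref{eq:mombound} for the present $q$. Moreover, any fixed linear combination of the coordinates of $\xi_n$ has bounded coefficient norm and $\max_a\iota_a=O(1/n)$. By the second claim, we may replace the $x_a$ by Gaussian vectors $G_a$. Multilinearity shows that this leaves $\Cov(\xi_n)$ unchanged.

After the replacement, each product in \eqref{eq:Zo} is a Wick product, because its factors come from independent vectors. The vector $(G_a)_a$ has covariance of bounded norm. By \eqref{eq:iso} and \eqref{eq:TS}, we may replace $T_{S,t}$ by $\mathbf 1\{t=w_{S^c}\}M_{w_S}$ in these Wick polynomials, at a cost $o(1)$ in $L^2$ for $\xi_n$.

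Split each matrix $\sqrt n\,U^TM_rU$ into its diagonal and off-diagonal parts. After division by $\gamma^{j/2}$, each resulting kernel is a ring. A diagonal part is a bounded vector attached to one slot. The off-diagonal parts and the matrices $p^{-1/2}A_\nu$ are the links. They have bounded Frobenius norm and operator norm $O(n^{-1/2})$. Lemma~\ref{lem:ring} shows that $\xi_n$ is asymptotically Gaussian. The claims about $\hat\theta_r$ follow as in Section~\ref{sec:pfmain}.

\paragraph*{Part (c).}
Let $z$ have independent standardized entries with bounded moments of order $2q$. The inequality $\|z^TAz-\Tr A\|_{L^q}\le C\|A\|_F$ \cite[Lemma B.26]{BS10} gives \eqref{eq:Q}. For an effect $a$ at level $t$, write $\alpha_{(a)}=\Sigma_t^{1/2}z_a$. Split $\Xi_{aa}$ according to the diagonal and off-diagonal parts of $z_az_a^T-\Id$.

Let $\xi^{\rm off}$ be $\xi_n$ with all diagonal parts removed. It is a sum of monomials, each a product of at least two distinct entries $z_{ai}$. Its covariance therefore does not depend on the laws of the entries.

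In a term with $j\ge2$, remove the diagonal parts one factor at a time. In each difference, the two matrices $A,A'$ adjacent to the factor being changed enter the coefficient of $(z_{ai}^2-1)_i$ through
\[
\sum_ie_i\otimes A\Sigma_t^{1/2}e_i\otimes A'^T\Sigma_t^{1/2}e_i .
\]
This tensor has norm $O(\sqrt p)$, in place of the earlier bound $O(p)$. All the vectors involved have covariance of bounded norm, so these differences contribute $O(p^{-1/2})$ in $L^2$ to $\xi_n$.

By \eqref{eq:TS}, the diagonal parts with $j=1$ contribute to the coordinate $(r,l)$, up to $o(1)$ in $L^2$,
\[
\gamma^{-l/2}\,l\sum_t\sum_{a\text{ at level }t}u_a^TM_ru_a\sum_{i=1}^p\big(\Sigma_t^{1/2}\Sigma_r^{l-1}\Sigma_t^{1/2}\big)_{ii}(z_{ai}^2-1).
\]
This is uncorrelated with $\xi^{\rm off}$. Writing $\bar R_t=\Delta^{-1}R_t\Delta^{-1}\succeq0$, we obtain
\[
\Cov(\xi_n)=\Cov(\xi^{\rm off})+\sum_t(2+\kappa_t)\bar R_t+o(1).
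\]
For Gaussian entries the left side is $\bar P_n+o(1)$. Hence in general it is $\bar P_n+\sum_t\kappa_t\bar R_t+o(1)$. It is bounded below, because every $2+\kappa_t$ is positive.

The consistency of $\hat P_n$ used only \eqref{eq:mombound}, so the arguments of Section~\ref{sec:pfmain} apply. Finally $\|R_t\|=O(\gamma)$, which is $o(\gamma^d)$ when $\gamma\to\infty$ and $d\ge2$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

Let $z_1,\dots,z_p$ be independent $N(0,\Id_n)$ vectors, and put $W_\lambda=\sum_j\lambda_jz_jz_j^T$.

\begin{lem}\label{lem:TV}
Fix $0<a<b$ and $d\ge1$. Let $\lambda(t)$, $0\le t\le1$, be a piecewise $C^1$ path in $[a,b]^p$ along which $\sum_j\lambda_j^l$ is constant for each $l<d$. If $n$ and $\gamma$ exceed constants depending only on $a,b,d$, then
\[
d_{TV}(W_{\lambda(0)},W_{\lambda(1)})\le C\gamma^{-d/2}\int_0^1\|\dot\lambda(t)\|_1\,dt .
\]
\end{lem}

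\begin{proof}
For an ordered tuple $J$ of distinct indices, put $B_J=\Tr\prod_{j\in J}\lambda_j^{-1}(z_jz_j^T-\Id)$. Differentiating the density of the vectors $\sqrt{\lambda_j}\,z_j$ shows that, for measurable $f$ with $|f|\le1$,
\begin{equation}\label{eq:score}
\frac d{dt}\E f(W_\lambda)=\frac12\E\Big[f(W_\lambda)\sum_i\dot\lambda_iB_{(i)}\Big].
\end{equation}
We replace the score by a smaller variable with the same conditional expectation given $W_\lambda$.

Let $A$ be a purely imaginary symmetric matrix, and let $R_j=A(\Id-\lambda_jA)^{-1}$. Gaussian integration gives
\begin{equation}\label{eq:fourier}
\E\big[B_Je^{\Tr(AW_\lambda)/2}\big]=\E\big[e^{\Tr(AW_\lambda)/2}\big]\Tr\prod_{j\in J}R_j .
\end{equation}
Fix distinct $j_1,\dots,j_{n-1}$, and put $\omega_l(x)=\prod_{\nu\le l}(x-\lambda_{j_\nu})$. Iterating the identity $R_i=R_j+(\lambda_i-\lambda_j)R_jR_i$ yields
\[
R_i=\sum_{l=1}^{n-1}\omega_{l-1}(\lambda_i)R_{j_1}\cdots R_{j_l}+\omega_{n-1}(\lambda_i)R_{j_1}\cdots R_{j_{n-1}}R_i .
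\]
The last term vanishes if $i$ is one of the $j_\nu$. Multiply by $\dot\lambda_i$ and sum over $i$. The terms with $l<d$ vanish, since $\sum_i\dot\lambda_i\lambda_i^m=0$ for $0\le m\le d-2$.

Now average over $j_1,\dots,j_{n-1}$, and write $\Av_l$ for the average over $l$-tuples of distinct indices. By \eqref{eq:fourier} and uniqueness of Fourier transforms, the sum in \eqref{eq:score} may be replaced by $\sum_{l=d}^n\Av_l(c_JB_J)$. Here $|c_J|\le b^{l-1}\|\dot\lambda\|_1$ for $l<n$, and $|c_J|\le pb^{n-1}\|\dot\lambda\|_1$ for $l=n$.

It remains to bound these averages. We have $\E B_JB_{J'}=0$ unless $J'$ is a reordering of $J$. The entries $(u,v)$ and $(u',v')$ of $zz^T$ have covariance $\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}$. So for a reordering $J'$, the quantity $\prod_{j\in J}\lambda_j^2\,\E B_JB_{J'}$ is a sum of $2^l$ terms $n^{\#(\pi_0,\pi)}$. Here $\pi_0$ is the pairing of the $2l$ matrix indices made by the first trace, $\pi$ is the pairing induced by the second, and $\#$ counts the cycles of their union.

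A given $\pi$ arises at most $2l$ times as $J'$ varies. Indeed, $\pi$ and a starting index determine both the ordering and the $l$ binary choices. Also, by Wick's formula,
\[
\sum_\pi n^{\#(\pi_0,\pi)}=\E|z_1|^{2l}=n(n+2)\cdots(n+2l-2)\le(3n)^l\qquad(l\le n).
\]
For $p\ge2n$ there are at least $(p/2)^l$ tuples. Hence
\[
\E\big[\Av_l(c_JB_J)\big]^2\le2l\Big(\frac{6}{a^2\gamma}\Big)^l\max_Jc_J^2 .
\]
The absolute value of \eqref{eq:score} is therefore at most
\[
\|\dot\lambda\|_1\Big[\sum_{l\ge d}(C_1/\gamma)^{l/2}+p(C_1/\gamma)^{n/2}\Big].
\]
For $\gamma\ge4C_1$ and $n\ge d+2$, the last term in brackets is at most $C_1n2^{d+2-n}(C_1/\gamma)^{d/2}$. So the bracket is $O(\gamma^{-d/2})$, and integration over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $a_0=0$ under the first alternative in (ii), and $a_0=c/L^2$ under the second. In the second case $\Id_n\otimes\Sigma_s\succeq a_0U_rU_r^T\otimes\Id_p$. Let $\lambda_j(\vartheta)=g_r(j/p;\vartheta)+a_0$. These numbers lie in a fixed compact subset of $(0,\infty)$. In both cases,
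\[
Y\overset d=(U_rU_r^T)^{1/2}\,\mathsf Z\diag(\lambda(\vartheta))^{1/2}V^T+Y',
\]
where $\mathsf Z=[z_1,\dots,z_p]$, and $Y'$ is independent of $\mathsf Z$ with a law free of $(\vartheta,V)$.

Draw $V$ from Haar measure. Given $W_{\lambda(\vartheta)}$, the matrix $\mathsf Z\diag(\lambda(\vartheta))^{1/2}V^T$ is uniform on the matrices with that Gram matrix, whatever $\vartheta$ is. By Le Cam's two-point argument, it suffices to find $\vartheta\in\mathcal V$ with
\[
|\vartheta-\theta_r|\ge2c'\min(1,\eps_d),\qquad d_{TV}(W_{\lambda(\vartheta)},W_{\lambda(\theta_r)})\le\tfrac12 .
\]
Let $\kappa$ be a small constant and $\gamma_0$ a large one.

\emph{The case $\gamma\le\gamma_0$.} Take the parameter $\vartheta$ of $(1+t)g_r(\cdot\,;\theta_r)$, with $t=\kappa(np)^{-1/2}=\kappa\eps_1$. The Kullback--Leibler divergence between the two laws of $\mathsf Z\diag(\lambda)^{1/2}$ is at most $Cnpt^2=C\kappa^2$. Pinsker's inequality then bounds the total variation. The first moment changes by at least $ct$, so $|\vartheta-\theta_r|\ge ct\ge c\kappa\gamma_0^{(1-d)/2}\eps_d$.

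\emph{The case $\gamma>\gamma_0$.} Put $h=\kappa\min(1,\eps_d)$, and let
\[
\vartheta(t)=\Phi_r^{-1}(\Phi_r(\theta_r)+te_d),\qquad0\le t\le h .
\]
This curve is Lipschitz, and $|\vartheta(h)-\theta_r|\ge ch$. Divide $[0,h]$ into $N=\lceil ph\rceil$ equal parts, and join the vectors $\lambda(\vartheta(t))$ at the division points by segments. Riemann sums of a bounded monotone function have error $O(1/p)$, and the corresponding step function has $L^1$ error $O(1/p)$. By (i), each segment therefore has $\ell^1$ length $O(1)$, and the power sums of order less than $d$ stay within $O(1)$ of their initial values.

If $d\ge2$, we next make these power sums exactly constant. The path has length at most $CN$, so at least half of the coordinates vary by at most $C(\kappa+1/p)$. Choose $m(d-1)$ of these, where $m$ is a large constant. Replace them by $x_1(t),\dots,x_{d-1}(t)$, each repeated $m$ times, with $x_i(0)=i$.

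Constancy of the power sums prescribes the vector $(\sum_ix_i(t)^l)_{1\le l<d}$. The prescribed value stays within $C(1/m+\kappa+1/p)$ of its initial value. The map from $x$ to this vector is a local diffeomorphism at $x(0)$, by the Vandermonde determinant. So a piecewise $C^1$ solution near $x(0)$ exists if $m$ is large and $\kappa$ is small. It satisfies $m\|\dot x\|_1\le C\|\dot\lambda\|_1$.

The corrected path has length at most $CN$. Its endpoints are within $\ell^1$ distance $Cm$ of $\lambda(\theta_r)$ and $\lambda(\vartheta(h))$. Apply Lemma~\ref{lem:TV} to this path, and apply it with $d=1$ to the two segments joining the endpoints. Since $ph\le\kappa\gamma^{d/2}$,
\[
d_{TV}(W_{\lambda(\vartheta(h))},W_{\lambda(\theta_r)})\le C\big(N\gamma^{-d/2}+m\gamma^{-1/2}\big)\le C\big(\kappa+m\gamma_0^{-1/2}\big).
\]
Choosing first $m$, then $\kappa$ and $\gamma_0$, makes this at most $1/2$.
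\end{proof}

\section{Proof of Lemma~\ref{lem:models}}

\subsection{Step eigenvalue decay}

In Models 1 and 1N, $\Phi_l=\sum_i\rho_i\tau_i^l$. Suppose that two parameters have the same first $d$ moments. The difference of their spectral measures has at most $d+1$ atoms and annihilates all polynomials of degree at most $d$. It is therefore zero, which proves injectivity.

If the Jacobian were singular, there would be a nonzero polynomial $f$ of degree at most $d$, with $f(0)=0$, such that $\sum_i\rho_if(\tau_i)$ has zero gradient. Then $f(\tau_i)=f(\tau_s)$ for all $i$, and $f'(\tau_i)=0$ for each free $\tau_i$. So $f-f(\tau_s)$ has $d+1$ zeros counted with multiplicity. This forces $f$ to be constant, hence zero, a contradiction.

\subsection{Polynomial and exponential eigenvalue decay}

In Models 2 and 3, dominated convergence shows that $\Phi$ is $C^1$. The ratio $\Phi_2/\Phi_1^2$ depends only on $\rho$. On $\{g>0\}$, let $u=\partial_\rho\log g$. It equals $-sx/(1-\rho x)$ in Model 2 and $-x$ in Model 3. Both $g$ and $u$ are strictly decreasing on this set, and $gu$ is bounded. Chebyshev's association inequality, for the density proportional to $g$, gives
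\[
\partial_\rho\log\frac{\Phi_2}{\Phi_1^2}=2\left(\frac{\int g^2u}{\int g^2}-\frac{\int gu}{\int g}\right)>0 .
\]
For fixed $\rho$, $\Phi_1$ is a positive multiple of $\tau$. So the map $(\tau,\rho)\mapsto(\Phi_1,\Phi_2/\Phi_1^2)$ is one-to-one and has an invertible triangular Jacobian. Hence $\Phi$ is one-to-one and has an invertible Jacobian. \qed

\end{document}
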